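# The price of exactness for confounder adjustment via marginal permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permuted score test of Barry, Niu, Katsevich and Lin controls type-I error in finite samples when a binary treatment is unconfounded. It does so asymptotically when the treatment is confounded and a negative binomial (NB) regression is correctly specified. We determine how much local power remains if the second guarantee must also hold in finite samples. We consider all *exact* marginal permutation tests, a class that includes the test based on any statistic when ties are broken at random. If some covariate is continuous, finite-sample validity under confounding forces the power function of such a test to be flat at the null in randomized experiments. Its local power against a one-sided alternative is then at most that of the *two-sided* score test. This bound is sharp: we construct exact tests that attain it and are valid at every sample size under every NB null. The same tests attain full one-sided power when the treatment is confounded. The power statements assume bounded, non-collinear covariates of fixed dimension, and the construction is an existence result. The loss disappears for conservative tests and in the Gaussian linear model. It becomes total if an exact test must be valid conditionally on the design.

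**Keywords**: completeness, confounding, negative binomial regression, permutation test, power envelope

&nbsp;

Differential expression analysis asks whether a treatment changes the read count of a gene once covariates such as library size are accounted for. Barry et al. (2025) proposed to calibrate the NB score statistic by shuffling the treatment labels. Their test has two routes to validity, a property they call confounder adjustment via marginal permutations (CAMP). If the treatment is independent of the covariates, the test is valid at every sample size without a model. Otherwise it is valid in the limit under a correctly specified NB model. Ai and Niu (2026) widened the second route to misspecified variances and machine learning fits, but that route remains asymptotic.

Since any statistic can be permuted, one might hope that a better statistic would make both guarantees hold in finite samples at no cost in power. We show that this hope fails for one-sided testing and is correct for two-sided testing.

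Our lower bound starts from a fact about arbitrary tests. Suppose that a covariate is continuous and that a test responds to the treatment effect to first order in a randomized experiment. Then some arbitrarily weak confounding strictly increases its type-I error, even when the NB model is correct and the dispersion is known. An exact permutation test has no room for such an increase. It must therefore give up its first-order response, which caps its local power at the two-sided curve.

Our construction shows that this is the only obstruction. We obtain exact permutation tests that are valid under every NB null and attain the cap. Because they also attain one-sided power under confounding, the optimal power curve drops precisely when the experiment is randomized.

Section 1 sets up the problem. Section 2 states the lower bounds, and Section 3 describes the matching construction. Sections 4 and 5 cover related work and limitations. All proofs are in the Appendix.

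## 1 Background

### 1.1 Problem setup and NB regression

We observe $n$ i.i.d. triples $(X_i,Y_i,Z_i)$. The treatment is $X_i\in\{0,1\}$, the count is $Y_i\in\{0,1,\dots\}$, and the covariate vector $Z_i\in\mathbb R^p$ has first entry one. The dimension $p$ is fixed. The NB model is
$$Y_i\mid X_i,Z_i\sim \mathrm{NB}_\phi\big(\exp(\gamma X_i+\beta^\top Z_i)\big),\tag{1}$$
where $\mathrm{NB}_\phi(\mu)$ has mean $\mu$ and variance $\mu+\phi\mu^2$. We allow the Poisson case $\phi=0$.

Let $\mathcal R$ be the set of laws satisfying (1) with $\gamma=0$. It places no restriction on $\beta$, on $\phi\ge0$, or on the law of $(X_i,Z_i)$. Let $\mathcal K$ be the set of laws under which $X_i$ is independent of $(Y_i,Z_i)$. For a law $P$, write $P^\perp\in\mathcal K$ for the product of its marginals of $X_i$ and of $(Y_i,Z_i)$. We call $P$ *unconfounded* if $X_i$ and $Z_i$ are independent, and *confounded* otherwise.

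### 1.2 Exact and valid tests

Fix $\alpha\in(0,1/2]$. A test is a $[0,1]$-valued function $\psi$ of the data, interpreted as a rejection probability.

**Definition 1.** A test is an *exact marginal permutation test*, or simply *exact*, if for every dataset
$$\frac1{n!}\sum_\sigma\psi(x_\sigma,y,z)=\alpha,\tag{2}$$
where $\sigma$ ranges over permutations of the treatment vector. A test is *valid* if $\mathbb E_P\psi\le\alpha$ for all $P\in\mathcal R$.

Equation (2) is the classical definition of a permutation test (Lehmann and Stein, 1949). It holds for any statistic, with all permutations or a Monte Carlo sample of them, when the decision at the critical value is randomized. An exact test has size $\alpha$ throughout $\mathcal K$. A test that is exact and valid therefore has both CAMP guarantees in finite samples.

## 2 Limits on power

### 2.1 Finite-sample results

We use two conditions on a null law $P\in\mathcal R$.

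**Assumption 1 (Regular design).** $Z_i$ is bounded, and the second moment matrix of $(X_i,Z_i)$ is invertible.

**Assumption 2 (A continuous covariate).** For some $u\in\mathbb R^p$, the law of $u^\top Z_i$ has no atoms.

Assumption 2 permits discrete covariates alongside the continuous one. Call $z=(z_1,\dots,z_n)$ *generic* if, for some $v$, the numbers $v^\top z_i$ are positive and linearly independent over $\mathbb Q$. Under Assumptions 1 and 2, a sample of any size is almost surely generic. To see this, obtain $v$ by adding a large constant to the first entry of $u$, and note that each nontrivial rational relation has probability zero.

**Proposition 1 (Completeness).** *Fix $\phi\ge0$, a generic $z$, and a nonempty open set $\mathcal B\subset\mathbb R^p$. Let $\mathbb E_\beta$ denote expectation over independent $Y_i\sim\mathrm{NB}_\phi(e^{\beta^\top z_i})$.*

*(a) If $g$ is bounded and $\mathbb E_\beta\, g(Y)=0$ for all $\beta\in\mathcal B$, then $g\equiv0$.*

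*(b) If $\psi$ is exact and $\mathbb E_\beta\,\psi(x,Y,z)\le\alpha$ for all $x$ and all $\beta\in\mathcal B$, then $\psi(\cdot,\cdot,z)\equiv\alpha$.*

Thus an exact test that is valid conditionally on the design ignores the data. Validity in Definition 1 averages over the design and is a weaker demand.

To study it, put
$$\pi=\mathbb EX_i,\qquad \mu_i=e^{\beta^\top Z_i},\qquad \xi_i=\frac{Y_i-\mu_i}{1+\phi\mu_i},\qquad W_i=\frac{\mu_i}{1+\phi\mu_i}.$$
At an unconfounded $P\in\mathcal R$, the *slope* of a test is
$$\operatorname{slope}_P(\psi)=\mathbb E_P\Big[\psi\sum_{i=1}^n(X_i-\pi)\xi_i\Big].$$
This is the derivative of its power at $\gamma=0$ along the path with log mean $\gamma(X_i-\pi)+\beta^\top Z_i$.

**Theorem 1 (Confounding inflates every test with nonzero slope).** *Let $P\in\mathcal R$ be unconfounded and satisfy Assumptions 1 and 2. Fix $n$, and let $\psi$ be any test with $\operatorname{slope}_P(\psi)\neq0$. For every $\epsilon>0$ there is a $Q\in\mathcal R$ such that*
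$$\mathbb E_Q\psi>\mathbb E_{Q^\perp}\psi .$$
*The law $Q$ has the same dispersion as $P$. Its coefficient vector is within $\epsilon$ of $\beta$, its propensity score is within $\epsilon$ of $\pi$, and its covariate density relative to that of $P$ is within $\epsilon$ of one. In particular, every exact and valid test has slope zero at $P$.*

The idea is that, for an exact and valid test, each unconfounded null maximizes the type-I error. The derivative in every direction of confounding must then vanish. Completeness turns these averaged conditions into a pointwise one, which also eliminates the derivative in the direction of a treatment effect.

Assumption 2 cannot simply be dropped. If $Z_i$ has finite support, permuting within its levels gives exact and valid tests with nonzero slope.

### 2.2 The power envelope

For $P\in\mathcal R$ satisfying Assumption 1, let $P_\gamma$ be the law (1) with treatment coefficient $\gamma$ and everything else as in $P$. The efficient information for $\gamma$ is
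$$I=I(P)=\min_a\mathbb E\big[W_i(X_i-a^\top Z_i)^2\big]>0.$$
With $z_q=\Phi^{-1}(q)$, the one-sided and two-sided Gaussian power curves are
$$B_1(t)=\Phi(t-z_{1-\alpha}),\qquad B_2(t)=\Phi(t-z_{1-\alpha/2})+\Phi(-t-z_{1-\alpha/2}).$$
At $t=h\sqrt I$, these are the limiting powers of the two score tests against $\gamma=h/\sqrt n$.

**Theorem 2 (Power envelope).** *Let each $\psi_n$ be exact and valid, let $P\in\mathcal R$ satisfy Assumption 1, and let $h>0$. Then*
$$\limsup_{n\to\infty}\mathbb E_{P_{h/\sqrt n}}\psi_n\le B_1(h\sqrt I).$$
*If $P$ is also unconfounded and satisfies Assumption 2, then*
$$\limsup_{n\to\infty}\mathbb E_{P_{h/\sqrt n}}\psi_n\le B_2(h\sqrt I).\tag{3}$$

The first bound is classical. The second is the new restriction, and it applies even to tests designed with knowledge of $P$ and $h$. At $\alpha=0.05$, an effect that the one-sided score test detects with probability 0.80 is detected with probability at most about 0.70. Restoring the power takes about 27% more samples.

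## 3 Attaining the envelope: method and theory

**Theorem 3 (Finite-sample CAMP).** *There are sequences of tests $\psi_n$, $\psi_n^{(2)}$ and $\psi_n^{(1)}$, depending only on $p$ and $\alpha$, that are valid for every $n$ and have the following properties. The power statements hold for every $P\in\mathcal R$ satisfying Assumption 1.*

*(a) $\psi_n$ is exact, and for all $h>0$,*
$$\liminf_{n\to\infty}\mathbb E_{P_{h/\sqrt n}}\psi_n\ge\begin{cases}B_2(h\sqrt I)&\text{if $P$ is unconfounded},\\ B_1(h\sqrt I)&\text{if $P$ is confounded}.\end{cases}$$

*(b) $\psi_n^{(2)}$ is exact, and $\liminf_n\mathbb E_{P_{h/\sqrt n}}\psi^{(2)}_n\ge B_2(h\sqrt I)$ for all $h\in\mathbb R$.*

*(c) $\psi_n^{(1)}$ has size at most $\alpha$ on $\mathcal K$, and $\liminf_n\mathbb E_{P_{h/\sqrt n}}\psi^{(1)}_n\ge B_1(h\sqrt I)$ for all $h>0$.*

Part (a) matches both bounds of Theorem 2. Part (b) says that two-sided testing loses nothing. Part (c) shows that exactness is essential to (3).

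### 3.1 The construction

Algorithm 1 outlines $\psi^{(2)}_n$. Its ingredients and constants are specified in Appendices A–C and F.

> **Algorithm 1: An exact and valid two-sided test.**
>
> 1. Split the sample into $N$ main blocks, a pilot block, and a spare block, all of equal size.
> 2. In each main block, compute the randomized permutation rank of the NB score statistic. Bin it into $S_j\in\{1,\dots,L\}$.
> 3. Combine $S_1,\dots,S_N$ by a discretized two-sided sign-flip test.
> 4. Use the pilot block to form a small confidence cube $\mathcal C$ for $(\beta,\phi)$.
> 5. Subtract two small penalties from the rejection probability. The first depends on $\mathcal C$ and on the treatments and covariates of blocks 1 and 2. The second is a multiple of $1\{S_1=S_2\}-1/L$.

Under a confounded null, the law of $S_j$ differs from uniform by a vector $\theta$. The symmetry in step 3 makes the excess type-I error at most a constant times $\|\theta\|^2$. The first penalty has permutation mean zero, so it preserves exactness. Its expectation is a squared norm that dominates $\|\theta\|^2$ whenever the cube covers the truth. It does not involve the counts in the main blocks, so a treatment effect cannot trigger it. The second penalty pays for the event that the cube misses.

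The test $\psi_n^{(1)}$ is a slightly conservative one-sided combination of the same ranks. The test $\psi_n$ uses the spare block to look for confounding, and switches from $\psi_n^{(2)}$ to $\psi_n^{(1)}$ when it finds some.

### 3.2 Comparison to existing methods

Under Assumptions 1 and 2, the best limiting power of an exact test against $\gamma=h/\sqrt n>0$ is as follows.

| Guarantee under NB nulls | Unconfounded | Confounded |
|---|---|---|
| Asymptotic (score test benchmark) | $B_1$ | $B_1$ |
| Every $n$ (Theorems 2 and 3) | $B_2$ | $B_1$ |
| Every $n$, given the design (Proposition 1) | $\alpha$ | $\alpha$ |

Permutation-calibrated score tests are built to achieve the first row; see Ai and Niu (2026, Remark 7). Applying Theorem 2 along subsequences shows that any exact sequence with that power exceeds level $\alpha$ under some NB null for all large $n$. Studentizing or bootstrapping the statistic cannot prevent this. The lower bounds also apply to every null model containing $\mathcal R$.

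The Gaussian linear model, which Barry et al. (2025) also treat, behaves differently. There an exact test can have conditional size $\alpha$ at every design, with local power arbitrarily close to that of the one-sided $t$-test (Proposition 2 in Appendix G).

## 4 Additional related literature

**Permutation tests with two guarantees.** Janssen (1997), Chung and Romano (2013) and DiCiccio and Romano (2017) combine exactness under a strong null with asymptotic validity under a weaker one. The works closest to ours are Barry et al. (2025) and Ai and Niu (2026), which take this approach to conditional independence. We know of no earlier power bound for a finite-sample version of their second guarantee.

**Finite-sample regression tests.** Lei and Bickel (2021) give an exact fixed-design test for linear models with exchangeable errors; see also Guan (2024) and Li et al. (2026). Barry et al. (2025) leave open whether such methods extend to generalized linear models. Proposition 1(a) excludes any nontrivial NB analogue with conditional size exactly $\alpha$ at a generic design. It does not exclude conservative analogues.

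**Impossibility and completeness.** Shah and Peters (2020) prove that conditional independence is untestable without restrictions, whereas our obstruction arises within a parametric outcome model. Conditioning is known to degenerate in logistic regression with continuous covariates (see Barber and Janson, 2022). Proposition 1(a) is the counterpart for the noncanonical NB link. Messig and Strawderman (1993) give earlier examples of complete curved families, and Linnik (1968) studies the existence of exactly similar tests.

**Borrowed tools.** We take confidence sets for nuisance parameters from Berger and Boos (1994), sign flips of blockwise statistics from Canay et al. (2017), and a kernel measure of dependence from Gretton et al. (2005). The step from zero slope to two-sided power is the classical argument for unbiased tests (Lehmann and Romano, 2022). The new ingredients are the zero-slope condition and the penalties.

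## 5 Discussion

Both guarantees of CAMP can be made to hold in finite samples by an exact permutation test. For regular designs with a continuous covariate, the cost in local power is exactly the gap between one-sided and two-sided testing, and it is paid only when the treatment is unconfounded.

Two limitations should be kept in mind. First, Theorem 1 gives a strict increase in type-I error but no lower bound on its size. A test with slack on $\mathcal K$, such as one that counts ties conservatively, may absorb the increase. Second, the tests of Theorem 3 are not proposed for data analysis. They are randomized, their constants are very large, and they equal the constant $\alpha$ for small $n$. Finding a simple statistic with the properties in Theorem 3(b) is an open problem.

## References

Ai, J. and Niu, Z. (2026). Conditional independence testing through marginal permutation. arXiv:2611.03255.

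Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50.

Barry, T., Niu, Z., Katsevich, E. and Lin, X. (2025). The permuted score test for robust differential expression analysis. arXiv:2501.03530.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89.

Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41.

DiCiccio, C. J. and Romano, J. P. (2017). Robust permutation tests for correlation and regression coefficients. *J. Amer. Statist. Assoc.* 112.

Gretton, A., Bousquet, O., Smola, A. and Schölkopf, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms. *Algorithmic Learning Theory*.

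Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Ann. Statist.* 52.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5.

Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens–Fisher problem. *Statist. Probab. Lett.* 36.

Lehmann, E. L. and Romano, J. P. (2022). *Testing Statistical Hypotheses*, 4th ed. Springer.

Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. *Ann. Math. Statist.* 20.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108.

Li, Z., Zhou, H. and Zhang, Z. (2026). Group permutation testing in linear model: sharp validity, power improvement, and extension beyond exchangeability. arXiv:2601.17734.

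Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Messig, M. A. and Strawderman, W. E. (1993). Minimal sufficiency and completeness for dichotomous quantal response models. *Ann. Statist.* 21.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

---

# Appendix

**Guide to the Appendix.** Sections A–C contain notation and the lemmas needed for the construction. Section D proves Proposition 1 and Theorem 1, and Section E proves Theorem 2. These two sections use only formula (4) from the earlier ones. Section F proves Theorem 3, and Section G treats the linear model.

## A Notation

The NB mass function is
$$p(y;\mu,\phi)=c_y\Big(\frac{\mu}{1+\phi\mu}\Big)^y(1+\phi\mu)^{-1/\phi},\qquad c_y=\frac1{y!}\prod_{j=0}^{y-1}(1+j\phi),\tag{4}$$
where the last factor is $e^{-\mu}$ at $\phi=0$. On compact sets of $(\log\mu,\phi)\in\mathbb R\times[0,\infty)$, the tails are uniformly geometric, and each derivative of $\log p$ is bounded by a polynomial in $y$.

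Fix constants $2\le M\le K$. Write $\vartheta=(\beta,\phi)$ and $\Theta=[-K,K]^p\times[0,K]$. Let $\mathcal P_M$ consist of the laws in $\mathcal R$ for which $\|Z_i\|$, $\|\beta\|$ and $\phi$ are at most $M$, and the second moment matrix of $(X_i,Z_i)$ has smallest eigenvalue at least $1/M$.

**Good designs.** Consider a block of $b$ observations with design $d=(x,z)$. Call $z$ *good* if
$$\max_i\|z_i\|\le M,\qquad \lambda_{\min}\Big(b^{-1}\sum_i z_iz_i^\top\Big)\ge\frac1{2M}.$$
Call $d$ *good* if $z$ is good and
$$\bar x(1-\bar x)\ge\frac1{2M},\qquad \min_a\, b^{-1}\sum_i(x_i-a^\top z_i)^2\ge\frac1{4M}.$$
By Chebyshev's inequality, the design is good with probability tending to one, uniformly over $\mathcal P_M$.

**Estimators.** For good $z$, let $\hat\beta$ minimize $\sum_i(e^{\beta^\top z_i}-y_i\beta^\top z_i)$ over $[-K,K]^p$, and put $\hat\mu_i=e^{\hat\beta^\top z_i}$. Let $\hat\phi$ be the point of $[0,K]$ nearest to
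$$\sum_i\{(y_i-\hat\mu_i)^2-\hat\mu_i\}\Big/\sum_i\hat\mu_i^2 .$$
The estimator $\hat\vartheta=(\hat\beta,\hat\phi)$ does not involve $x$.

**Block ranks.** Regard $\xi_i$ and $W_i$ as functions of $\vartheta$. Let $\tilde x_i(\vartheta)$ be the residuals from regressing $x$ on $z$ with weights $W_i(\vartheta)$. For good $d$, define
$$I_b(\vartheta)=\sum_i\tilde x_i(\vartheta)^2W_i(\vartheta),\qquad T=\frac{\sum_i\tilde x_i(\hat\vartheta)\xi_i(\hat\vartheta)}{I_b(\hat\vartheta)^{1/2}}.$$
Let $F$ be the distribution function of $T$ over those rearrangements of $x$ that give a good design. With an independent uniform variable $V$, set
$$U=\begin{cases}F(T-)+V\{F(T)-F(T-)\}&\text{if $d$ is good},\\ V&\text{otherwise},\end{cases}\qquad S=\lceil LU\rceil .$$
If $x$ is rearranged uniformly at random with $(y,z)$ fixed, then $U$ is exactly uniform. This follows by conditioning on whether the rearranged design is good.

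## B General lemmas

**Lemma 1 (Finite population central limit theorem; Hájek, 1960).** *Let $x'$ be a uniformly random rearrangement of a binary vector of length $b$ whose mean $\bar x$ stays bounded away from zero and one. Let $r_1,\dots,r_b$ be numbers, and put $v=\sum_i(r_i-\bar r)^2$. If $\max_i(r_i-\bar r)^2/v\to0$, then*
$$\sum_i(x_i'-\bar x)r_i\Big/\sqrt{\bar x(1-\bar x)v}\ \Rightarrow\ N(0,1).$$

**Lemma 2 (Combining ranks).** *Given $\epsilon,t_0>0$, there are integers $N,L\ge2$ and functions $f_1,f_2:\{1,\dots,L\}^N\to[0,1]$ with the following properties.*

*(a) If $S_1,\dots,S_N$ are i.i.d. with $\mathbb P(S_j=l)=1/L+\theta_l$, then*
$$\mathbb Ef_1\le\alpha+N\|\theta\|_1,\qquad|\mathbb Ef_2-\alpha|\le C_0\|\theta\|^2,\qquad C_0=3^NL.$$

*(b) If $S_j=\lceil L\Phi(G_j)\rceil$ for i.i.d. $G_j\sim N(t/\sqrt{N+2},1)$ with $|t|\le t_0$, then $\mathbb Ef_k\ge B_k(t)-\epsilon$ for $k=1,2$.*

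*Proof.* Start with two tests based on $G\in\mathbb R^N$. Let $g_1$ be the one-sided level-$\alpha$ $z$-test. Let $g_2$ compare $|\sum_jG_j|$ with its $2^N$ sign-flipped values, randomizing so that its average over sign flips is $\alpha$.

When $t=0$, the mean of $g_2$ given $(|G_1|,\dots,|G_N|)$ is $\alpha$. Since $g_2(G)=g_2(-G)$, conditioning further on one sign does not change this mean. Hence $\mathbb E_0[g_2\mid G_j]=\alpha$ for each $j$.

As $N\to\infty$, Lindeberg's theorem shows that the sign-flip law of $N^{-1/2}\sum_j\pm G_j$ converges to $N(0,1)$ in probability, uniformly in $|t|\le t_0$. The observed sum $N^{-1/2}\sum_jG_j$ is $N(t\sqrt{N/(N+2)},1)$. We can therefore fix $N$ so that $\mathbb E_tg_k\ge B_k(t)-\epsilon/2$.

Set $f_k=\mathbb E_0[g_k\mid S_1,\dots,S_N]$. As $L\to\infty$ through powers of two, $f_k\to g_k$ in $L^2$ under $t=0$, by martingale convergence. The likelihood ratios for $|t|\le t_0$ are bounded in the same space. So (b) holds for large $L$.

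Under the uniform law, $\mathbb Ef_1=\alpha$ and $\mathbb E[f_2\mid S_j]=\alpha$. The first bound in (a) follows from subadditivity of total variation. For the second, expand $\prod_j(1/L+\theta_{s_j})$ against $f_2$. The constant term contributes $\alpha$, and each linear term contributes $\alpha\sum_l\theta_l=0$. As $\|\theta\|_1\le2$, the remaining terms are bounded in absolute value by
$$\sum_{k\ge2}\binom Nk\|\theta\|_1^k\le3^N\|\theta\|_1^2\le C_0\|\theta\|^2.\qquad\square$$

## C Lemmas for the NB model

### C.1 Lemmas

Limits are taken as $b\to\infty$, with $M$, $K$ and $L$ fixed.

**Lemma 3 (Block ranks).** *Let the counts follow (1) given the design. The following hold uniformly over $\vartheta\in\Theta$ and $|\gamma|\le Mb^{-1/2}$.*

*(a) $\hat\vartheta-\vartheta=O_p(b^{-1/2})$, uniformly over designs with good $z$.*

*(b) $\sup_{0<u<1}\big|\mathbb P(U\le u\mid d)-\Phi\big(\Phi^{-1}(u)-\gamma I_b(\vartheta)^{1/2}\big)\big|\to0$, uniformly over good $d$.*

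Define the conditional null error of a block rank by
$$\eta(d;\vartheta)=\big(\mathbb P_{\vartheta,\gamma=0}(S=l\mid d)-1/L\big)_{l=1}^L .$$
It vanishes when $d$ is not good. The null law of the counts does not depend on $x$, so the exact uniformity of $U$ gives
$$\sum_\sigma\eta\big((x_\sigma,z);\vartheta\big)=0\quad\text{for all }x,z,\vartheta.\tag{5}$$

For an $\mathbb R^L$-valued function $f$ on a cube $\mathcal C\subset\Theta$, rescale the cube to $[0,1]^{p+1}$ and take the Sobolev $H^{p+1}$ norm. Let $\|f\|_{\mathcal C}$ be this Hilbert norm multiplied by the constant of the Sobolev embedding, so that
$$\sup_{\vartheta\in\mathcal C}\|f(\vartheta)\|\le\|f\|_{\mathcal C}.\tag{6}$$

**Lemma 4 (The conditional error is small).** *We have $\sup_{d}\sup_{\vartheta\in\Theta}\|\eta(d;\vartheta)\|\to0$. For each fixed $A>0$, we also have $\|\eta(d;\cdot)\|_{\mathcal C}\to0$, uniformly over all $d$ and all cubes $\mathcal C\subset\Theta$ of side $Ab^{-1/2}$.*

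**Lemma 5 (Pilot block).** *Given $M$ and $\delta>0$, there are constants $K\ge M$ and $A$, an indicator $J$, and a cube $\mathcal C\subset\Theta$ of side $Ab^{-1/2}$ with the following properties. Both $J$ and $\mathcal C$ depend only on the counts and covariates of one block.*

*(a) For all large $b$, $\ \sup_{P\in\mathcal R}P(J=1,\ \vartheta\notin\mathcal C)\le\delta$.*

*(b) $P_\gamma(J=1)\to1$, uniformly over $P\in\mathcal P_M$ and $|\gamma|\le1$.*

### C.2 Proofs of Lemmas

**Proof of Lemma 3.** We argue along an arbitrary sequence of designs and parameters, which gives uniformity. Unhatted quantities are evaluated at $\vartheta$. Note that $\mathbb Ey_i=\mu_i+O(b^{-1/2})$.

*Estimators.* The criterion defining $\hat\beta$ has Hessian at least a constant times $b$ throughout $[-K,K]^p$. Its gradient at $\beta$ is $\sum_iz_i(\mu_i-y_i)=O_p(b^{1/2})$. Strong convexity gives $\hat\beta-\beta=O_p(b^{-1/2})$. With $\mu_i$ in place of $\hat\mu_i$, the ratio defining $\hat\phi$ is $\phi+O_p(b^{-1/2})$ by Chebyshev's inequality. Substituting $\hat\mu_i$ changes it by $O_p(\|\hat\beta-\beta\|)$. This proves (a).

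*Sampling distribution.* Put $a_i(\vartheta')=\tilde x_i(\vartheta')/(1+\phi'e^{\beta'^\top z_i})$. For good designs, these functions and their first two derivatives are uniformly bounded on $\Theta$. The numerator of $T$ equals
$$\sum_i\tilde x_i\xi_i+\sum_i\{a_i(\hat\vartheta)-a_i(\vartheta)\}(y_i-\mu_i)+\sum_ia_i(\hat\vartheta)(\mu_i-\hat\mu_i).$$
The second sum is $O_p(1)$ by a second-order Taylor expansion, because $\sum_i\nabla a_i(\vartheta)(y_i-\mu_i)=O_p(b^{1/2})$. The third sum equals
$$\sum_i\tilde x_i(\hat\vartheta)W_i(\hat\vartheta)\big(e^{(\beta-\hat\beta)^\top z_i}-1\big).$$
Its linear term vanishes by the weighted normal equations, so it too is $O_p(1)$.

Next, $I_b(\vartheta)\asymp b$ and $I_b(\hat\vartheta)/I_b(\vartheta)\to1$ in probability. We also have
$$\mathbb E\xi_i=\gamma x_iW_i+O(1/b),\qquad \operatorname{Var}\xi_i=W_i+o(1),\qquad \sum_i\tilde x_ix_iW_i=I_b(\vartheta).$$
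Lyapunov's theorem now gives
$$T-\gamma I_b(\vartheta)^{1/2}\Rightarrow N(0,1).\tag{7}$$

*Permutation distribution.* Let $x'$ be a uniform rearrangement of $x$, and write $\hat\xi_i=\xi_i(\hat\vartheta)$. Since $z$ contains an intercept, the weighted residuals of $x'$ are $x_i'-\bar x-\hat a^\top z_i$, where $\hat a$ is the weighted regression coefficient of $x'-\bar x$. The variance formula for sampling without replacement gives $\hat a=O_p(b^{-1/2})$. The same calculation with unit weights shows that the mean squared residual of $x'$ is $\bar x(1-\bar x)+o_p(1)$. Hence $(x',z)$ is good with probability tending to one.

From $\hat\xi_i-\xi_i=O\big((1+y_i)\|\hat\vartheta-\vartheta\|\big)$ we obtain
$$\sum_iz_i\hat\xi_i=O_p(b^{1/2}),\qquad\sum_i\hat\xi_i^2=\sum_iW_i+o_p(b),\qquad\max_i|\hat\xi_i|=o_p(b^{1/2}).$$
So the permuted numerator is $\sum_i(x_i'-\bar x)\hat\xi_i+O_p(1)$. The squared permuted denominator is $\bar x(1-\bar x)\sum_iW_i+o_p(b)$. Applying Lemma 1 conditionally on the counts gives $\sup_t|F(t)-\Phi(t)|\to0$ in probability. Thus $U-\Phi(T)\to0$ in probability, and (b) follows from (7). $\square$

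**Proof of Lemma 4.** The first claim is Lemma 3(b) at $\gamma=0$.

For the second, let $d$ be good, let $p_\vartheta$ be the null likelihood of the block, and put $\ell=\log p_\vartheta$. For a multi-index $j$, the ratio $\partial^jp_\vartheta/p_\vartheta$ is a finite sum of products of derivatives of $\ell$ whose orders add up to $|j|$. A first derivative of $\ell$ is a sum of independent centered terms, so each of its $L^k$ norms is $O(b^{1/2})$. A derivative of order $r\ge2$ has $L^k$ norm $O(b)$, which is $O(b^{r/2})$. Differentiating under the sum over counts and applying Hölder's inequality gives
$$\|\partial^j\eta(d;\vartheta)\|=O(b^{|j|/2}),$$
uniformly in $d$ and $\vartheta\in\Theta$.

After rescaling to the unit cube, the functions $\eta(d;\cdot)$ are therefore bounded in $C^{p+2}$. They also converge to zero uniformly. By the Arzelà–Ascoli theorem, any sequence of them with $b\to\infty$ converges to zero in $C^{p+1}$, and hence in $H^{p+1}$. $\square$

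**Proof of Lemma 5.** For $P\in\mathcal P_M$ and $|\gamma|\le1$, the probability $P_\gamma(Y_i=1\mid X_i,Z_i)$ is at least some $q_M>0$. Put $c_1=q_M/(2M)$. Let $J$ indicate that $z$ is good and
$$\lambda_{\min}\Big(b^{-1}\sum_i1\{y_i=1\}z_iz_i^\top\Big)\ge c_1.$$
Part (b) follows from Chebyshev's inequality.

To prove (a), define
$$\omega(t)=\sup\{p(1;\mu,\phi):|\log\mu|\ge t,\ \phi\ge0\}.$$
We have the two bounds
$$p(1;\mu,\phi)\le\min(\mu,1/\phi),\qquad p(1;\mu,\phi)\le2\,\mathbb E2^{-Y}=2(1+\phi\mu/2)^{-1/\phi}.$$
The first handles small $\mu$ and large $\phi$. The second increases with $\phi$, so it tends to zero as $\mu\to\infty$ uniformly over bounded $\phi$. Hence $\omega(t)\to0$.

Suppose that $\vartheta\notin\Theta$. If $\phi>K$, let $u$ be the first coordinate vector. Otherwise $\|\beta\|>K$, and we let $u=\beta/\|\beta\|$. In either case, whenever $\|z_i\|\le M$,
$$(u^\top z_i)^2\,p(1;e^{\beta^\top z_i},\phi)\le\max\{1/K,\ M^2\omega(\sqrt K)\}.$$
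In the second case this follows by separating $|\beta^\top z_i|\le\sqrt K$ from its complement. By Markov's inequality given $z$, the probability of $J=1$ is at most the right-hand side divided by $c_1$. Choose $K\ge M$ to make this at most $\delta$.

For $\vartheta\in\Theta$, Lemma 3(a) provides an $A$ such that, uniformly for large $b$,
$$P\big(J=1,\ \|\hat\vartheta-\vartheta\|_\infty>Ab^{-1/2}/2\big)\le\delta.$$
When $J=1$, take the cube of side $Ab^{-1/2}$ centered at $\hat\vartheta$, and shift it minimally in each coordinate so that it lies in $\Theta$. The shift loses no point of $\Theta$. When $J=0$, take any fixed cube in $\Theta$ of that size. $\square$

## D Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Put
$$F(\mu_1,\dots,\mu_n)=\sum_yg(y)\prod_ip(y_i;\mu_i,\phi).$$
The series $\sum_yc_yw^y$ has radius of convergence $1/\phi$. By (4), $F$ is therefore holomorphic on a complex neighborhood of $[0,\infty)^n$. It follows that $\beta\mapsto\mathbb E_\beta g$ is real analytic, and so it vanishes on all of $\mathbb R^p$.

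Write $F(\mu)=\sum_af_a\mu^a$ near the origin, and suppose that $g\not\equiv0$. If $y$ is coordinatewise minimal in the support of $g$, then $f_y=g(y)\prod_ic_{y_i}\ne0$.

Take $v$ from the definition of genericity, and set $t_i=v^\top z_i$ and $\beta=-\lambda v$. For large $\lambda$,
$$0=\sum_af_ae^{-\lambda a^\top t},$$
and the series converges absolutely. The exponents $a^\top t$ are distinct, and only finitely many lie below any bound. Let $a_*$ have the smallest exponent among the indices with $f_a\neq0$. Multiply by $e^{\lambda a_*^\top t}$ and let $\lambda\to\infty$. Dominated convergence gives $f_{a_*}=0$, a contradiction. This proves (a).

For (b), the numbers $\mathbb E_\beta\psi(x_\sigma,Y,z)$ are at most $\alpha$, and by (2) their average is $\alpha$. So each equals $\alpha$. Apply (a) to $\psi(x,\cdot,z)-\alpha$. $\square$

**Proof of Theorem 1.** Suppose that, for some $\epsilon>0$, no such $Q$ exists. We show that the slope is zero.

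Averaging $\psi$ over orderings of the $n$ triples changes neither its slope nor any of its rejection probabilities. We may thus assume that $\psi$ is symmetric. Write $o_i=(y_i,z_i)$ and define
$$g(o_1,\dots,o_n)=\mathbb E\big[(X_1-\pi)\,\psi(X,y,z)\big],$$
where only the i.i.d. Bernoulli($\pi$) vector $X$ is random. Let $G_{\beta'}(z)$ be the mean of $g$ over the counts under the null parameters $(\beta',\phi)$. It is symmetric in $z_2,\dots,z_n$.

*Step 1: the first-order condition.* Let $P_Z$ be the covariate law of $P$. Fix $\beta'$ with $\|\beta'-\beta\|<\epsilon$. Fix a $P_Z$-density $w$ with $\|w-1\|_\infty<\min(\epsilon,1/2)$, and a bounded function $k$ with $\int k\,dP_Z=0$.

For small $|s|$, let $Q_s\in\mathcal R$ have covariate law $wP_Z$, propensity score $\pi+sk/w$, and parameters $(\beta',\phi)$. Its treatment mean is $\pi$, so $Q_s^\perp=Q_0$. By supposition, the polynomial $s\mapsto\mathbb E_{Q_s}\psi$ has a local maximum at zero. Its derivative there vanishes, which gives
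$$\int G_{\beta'}(z)\,k(z_1)\prod_{j=2}^nw(z_j)\,dP_Z^n(z)=0.\tag{8}$$

*Step 2: removing the average over covariates.* For a bounded function $v$, take $w$ proportional to $1+\tau v$ with $\tau$ small. After clearing the normalizing constant, (8) is a polynomial identity in $\tau$. Its top coefficient shows that (8) holds with $v$ in place of $w$. By polarization and symmetry, it then holds with $\prod_{j\ge2}v_j(z_j)$ for arbitrary bounded $v_2,\dots,v_n$.

Since $k$ is any bounded centered function, $G_{\beta'}$ agrees almost everywhere with a function of $z_2,\dots,z_n$ alone. Let $O_0=(Y_0,Z_0)$ be an additional independent observation. Almost surely,
$$G_{\beta'}(Z_1,Z_2,\dots,Z_n)=G_{\beta'}(Z_0,Z_2,\dots,Z_n).\tag{9}$$
This holds simultaneously for a countable dense set of $\beta'$. By continuity, it holds simultaneously for all $\beta'$ within $\epsilon$ of $\beta$.

*Step 3: removing the average over counts.* The points $Z_0,\dots,Z_n$ are almost surely generic. Given these points, (9) says that the bounded function
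$$g(O_1,O_2,\dots,O_n)-g(O_0,O_2,\dots,O_n)$$
of $n+1$ counts has mean zero for an open set of $\beta'$. By Proposition 1(a), this function vanishes.

Finally, $\xi_1$ is centered and independent of $(O_0,O_2,\dots,O_n)$. Therefore
$$\operatorname{slope}_P(\psi)=n\,\mathbb E\big[g(O_1,O_2,\dots,O_n)\xi_1\big]=n\,\mathbb E\big[g(O_0,O_2,\dots,O_n)\xi_1\big]=0.$$
The last assertion of the theorem follows because an exact and valid test has $\mathbb E_Q\psi\le\alpha=\mathbb E_{Q^\perp}\psi$ for all $Q\in\mathcal R$. $\square$

## E Proof of Theorem 2

Let $a$ attain the minimum defining $I$. Put $\tilde X_i=X_i-a^\top Z_i$ and $t=h\sqrt I$. Let $P_n'\in\mathcal R$ be $P$ with $\beta$ replaced by $\beta+ha/\sqrt n$. The log means under $P_{h/\sqrt n}$ and $P'_n$ differ by $h\tilde X_i/\sqrt n$.

Let $R_n$ be the likelihood ratio of the sample under $P_{h/\sqrt n}$ relative to $P_n'$. Let $G_n=(nI)^{-1/2}\sum_i\tilde X_i\xi_i$, with $\xi_i$ evaluated at $P_n'$. As a function of $\log\mu$, the log of (4) has first derivative $\xi_i$. Its second derivative has conditional mean $-W_i$, and its third is $O(1+Y_i)$. Hence, under $P_n'$,
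$$\log R_n=tG_n-t^2/2+o_p(1),\qquad G_n\Rightarrow G\sim N(0,1).$$
The variables $G_n$ are uniformly integrable because their second moments are bounded. The same is true of $R_n$, because they are nonnegative and have the same mean as their limit $R=e^{tG-t^2/2}$.

For any $k_1\ge0$ and $k_2\in\mathbb R$, validity at $P_n'$ gives
$$\mathbb E_{P_{h/\sqrt n}}\psi_n\le\mathbb E_{P_n'}(R_n-k_1-k_2G_n)_++k_1\alpha+k_2\,\mathbb E_{P'_n}[\psi_nG_n].\tag{10}$$
With $k_2=0$ and $k_1=\exp(tz_{1-\alpha}-t^2/2)$, the right-hand side tends to $B_1(t)$.

Now let $P$ be unconfounded and satisfy Assumption 2. Then $\tilde X_i=X_i-\pi$, and Theorem 1 applied at $P_n'$ shows that the last term of (10) is zero. Choose $k_1+k_2x$ to be the line meeting $e^{tx-t^2/2}$ at $x=\pm z_{1-\alpha/2}$. Its intercept $k_1$ is positive. By convexity, $R>k_1+k_2G$ exactly when $|G|>z_{1-\alpha/2}$. This event is symmetric and has probability $\alpha$. The right-hand side of (10) therefore tends to
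$$\mathbb E\big[R\,1\{|G|>z_{1-\alpha/2}\}\big]=B_2(t).\qquad\square$$

## F Proof of Theorem 3

We first build the tests for a fixed integer $M\ge2$, and then let $M$ grow. Choose the constants in the following order.

1. Put $\epsilon=1/M$ and $t_0=M\sup_{P\in\mathcal P_M}\sqrt{I(P)}<\infty$.
2. Take $N,L,f_1,f_2,C_0$ from Lemma 2.
3. Put $c=\epsilon\alpha/3$ and $\delta=c/C_0$.
4. Take $K$ and $A$ from Lemma 5.

Form $N+2$ disjoint blocks of size $b=\lfloor n/(N+2)\rfloor$. The main blocks have designs $D_j$ and ranks $S_j$, and we write $S=(S_1,\dots,S_N)$. The pilot block gives $J$ and $\mathcal C$. All auxiliary random variables are independent and are averaged out at the end. Below, "large $n$" refers to a threshold depending only on $M$, $p$ and $\alpha$.

**Step 1: the two-sided test.** Put $H=\langle\eta(D_1;\cdot),\eta(D_2;\cdot)\rangle_{\mathcal C}$ and define
$$\psi^{(2)}=\alpha+J\big\{(1-\epsilon)(f_2(S)-\alpha)-C_0H\big\}-c\big(1\{S_1=S_2\}-1/L\big).$$

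*Range.* Without the two penalties, this quantity lies in $[3c,1-3c]$. Lemma 4 gives $C_0|H|\le c$ for every dataset when $n$ is large. Thus $\psi^{(2)}\in[c,1-c]$.

*Exactness.* Rearrange the treatments uniformly and independently within the main blocks. This leaves $J$ and $\mathcal C$ fixed and makes the $S_j$ i.i.d. uniform. By Lemma 2(a) with $\theta=0$ and by (5), the mean of $\psi^{(2)}$ is $\alpha$. This holds for every dataset, so averaging over the cosets of this subgroup gives (2).

*Validity.* Let $P\in\mathcal R$ have parameter $\vartheta$, and put $\theta_l=P(S_1=l)-1/L$. Then
$$P(S_1=S_2)-1/L=\|\theta\|^2,\qquad\mathbb E[H\mid\text{pilot}]=\big\|\mathbb E\,\eta(D_1;\cdot)\big\|_{\mathcal C}^2\ge0,$$
because the blocks are independent and identically distributed. If $\vartheta\in\mathcal C$, then $\mathbb E\eta(D_1;\vartheta)=\theta$, and (6) gives $\mathbb E[H\mid\text{pilot}]\ge\|\theta\|^2$.

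By Lemma 2(a), the conditional mean of the term in braces is therefore nonpositive when $\vartheta\in\mathcal C$. It is at most $C_0\|\theta\|^2$ in all cases. Lemma 5(a) now yields
$$\mathbb E_P\psi^{(2)}-\alpha\le C_0\|\theta\|^2\,P(J=1,\ \vartheta\notin\mathcal C)-c\|\theta\|^2\le0.$$

**Step 2: the conservative one-sided test.** Define
$$\psi^{(1)}=J(1-\epsilon)f_1(S).$$
On $\mathcal K$ the ranks are i.i.d. uniform, so the size is at most $\alpha$. For $P\in\mathcal R$ with $\vartheta\notin\Theta$, the size is at most $P(J=1)\le\delta\le\alpha$. For $\vartheta\in\Theta$, it is at most $(1-\epsilon)(\alpha+N\|\theta\|_1)$. By Lemma 4, this is at most $\alpha$ for large $n$, uniformly in $P$.

**Step 3: the switch.** Let $\kappa(z,z')=e^{-\|z-z'\|^2/2}$. Divide the spare block into $m=\lfloor b/4\rfloor$ quadruples. For a quadruple labeled $1,\dots,4$, put
$$q=\tfrac14(X_1-X_2)(X_3-X_4)\{\kappa(Z_1,Z_3)-\kappa(Z_1,Z_4)-\kappa(Z_2,Z_3)+\kappa(Z_2,Z_4)\}.$$
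Then $|q|\le1/2$. For a standard Gaussian vector $\zeta$, we have $\kappa(z,z')=\mathbb E_\zeta e^{\mathrm i\zeta^\top(z-z')}$. Hence
$$\mathbb E_Pq=\Delta(P):=\mathbb E_\zeta\big|\mathbb E_P[(X_1-\pi)e^{\mathrm i\zeta^\top Z_1}]\big|^2\ge0.$$
By uniqueness of Fourier transforms, $\Delta(P)=0$ exactly when $P$ is unconfounded.

For each quadruple, toss a coin with heads probability $1/2+q$. Let $E$ be the event that there are more than $m/2+m^{2/3}$ heads. Let $r$ be the probability of this event for fair coins, so that $r\to0$. Define
$$\Lambda=1_E-r,\qquad\psi=(1-\Lambda)\psi^{(2)}+\Lambda\psi^{(1)}.$$
Since $\Lambda\in[-r,1]$ and $\psi^{(2)}\in[c,1-c]$, we have $\psi\in[0,1]$ once $r\le c$.

To check exactness, enlarge the subgroup of Step 1 by independent swaps of $X_1$ and $X_2$ within each quadruple. A swap changes the sign of $q$, so random swaps make the coins independent and fair. Thus $\Lambda$ has mean zero and is independent of the rearrangements in the main blocks. The mean of $\psi$ over the subgroup is therefore $\alpha$.

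To check validity, note that under any $P$ the coins are i.i.d. with heads probability $1/2+\Delta(P)\ge1/2$. So $\mathbb E\Lambda\in[0,1]$. Independence of the blocks gives
$$\mathbb E\psi=(1-\mathbb E\Lambda)\,\mathbb E\psi^{(2)}+\mathbb E\Lambda\,\mathbb E\psi^{(1)},\tag{11}$$
which is at most $\alpha$ on $\mathcal R$.

**Step 4: power.** Work under $P_{h/\sqrt n}$, uniformly over $P\in\mathcal P_M$ and $|h|\le M$. With probability tending to one, every main design is good and $J=1$. Also, $I_b(\vartheta)/b\to I(P)$ in probability, by Chebyshev's inequality for the weighted second moments.

By Lemma 3(b), the law of $S$ approaches the law in Lemma 2(b) with $t=h\sqrt I$. The two penalties total at most $2c\le\epsilon\alpha$ in absolute value. Consequently, for $k=1,2$,
$$\mathbb E\psi^{(k)}\ge(1-\epsilon)\,\mathbb Ef_k(S)-o(1)\ge B_k(h\sqrt I)-2\epsilon-o(1).$$

The law of $\Lambda$ does not depend on $\gamma$. We have $\mathbb E\Lambda=0$ if $\Delta(P)=0$, and $\mathbb E\Lambda\to1$ uniformly over $\Delta(P)\ge1/M$. By (11), $\psi$ inherits the power bound of $\psi^{(2)}$ in the first case and that of $\psi^{(1)}$ in the second.

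**Step 5: letting $M$ grow.** Choose a strictly increasing sequence $n_M$ such that the following hold for all $n\ge n_M$:

- The finite-sample conclusions of Steps 1–3 are true.
- The powers are at least their targets minus $3/M$, whenever $|h|\le M$ and $P\in\mathcal P_M$ has $\Delta(P)=0$ or $\Delta(P)\ge1/M$.

At sample size $n$, use the largest $M$ with $n_M\le n$. If $n<n_2$, use the constant test $\alpha$, which is exact and valid. Every fixed $h$ and every $P\in\mathcal R$ satisfying Assumption 1 meet the conditions above for all large $M$. This proves all three parts. $\square$

## G Results for the linear model

In this section $Y_i=\gamma X_i+\beta^\top Z_i+e_i$. The errors are i.i.d. centered Gaussian with unknown positive variance and are independent of the design. Take $n\ge p+2$. Let $\psi_0$ be the one-sided level-$\alpha$ $t$-test, defined to equal $\alpha$ when $x$ or $y$ lies in the column space of $z$.

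**Proposition 2 (No loss in the Gaussian linear model).** *For each $\epsilon\in(0,1)$ there is an exact test $\psi$ whose null rejection probability, conditional on any design, equals $\alpha$. If $0<\mathbb EX_i<1$, then $|\psi-\psi_0|\le2\epsilon$ with probability tending to one, under the null and under $\gamma=h/\sqrt n$.*

*Proof.* The test $\psi_0$ depends on $y$ only through the direction of its residual on $z$. Under the null, this direction is uniform on a sphere. Let $\mathsf B$ average over the direction, and let $\mathsf A$ average over rearrangements of $x$. These operators act on different arguments, so they commute. Since $\mathsf B\psi_0=\alpha$, the function $f=\psi_0-\mathsf A\psi_0$ satisfies $\mathsf Af=\mathsf Bf=0$ and $|f|\le1$.

Define
$$J=1\{|\mathsf A\psi_0-\alpha|\le\epsilon\alpha/2\},\qquad J'=1\{\mathsf B(1-J)\le\epsilon\alpha/2\},$$
$$\psi=\alpha+(1-\epsilon)J'\{Jf-\mathsf B(Jf)\},$$
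and set $\psi=\alpha$ if the residual is zero. Both indicators are invariant under rearrangements, and $J'$ does not depend on $y$. Hence $\mathsf A\psi=\mathsf B\psi=\alpha$.

When $J'=1$, we have $|\mathsf B(Jf)|=|\mathsf B((1-J)f)|\le\epsilon\alpha/2$. The term in braces then lies in $[-\alpha-\epsilon\alpha,\ 1-\alpha+\epsilon\alpha]$, so $\psi\in[0,1]$. When $J=J'=1$, we also have $|\psi-\psi_0|\le2\epsilon$.

It remains to show that both indicators tend to one. The quantity $\mathsf B(\mathsf A\psi_0-\alpha)^2$ is the average covariance of the $t$-tests for two independent rearrangements $x'$ and $x''$. Suppose that $\bar x$ is bounded away from zero and one, which holds with probability tending to one. The centered vectors $x'-\bar x$ and $x''-\bar x$ have squared norms of order $n$ and inner product $O_p(\sqrt n)$. Their projections on the column space of $z$ have expected squared norm at most $p$. The cosine between their residuals on $z$ therefore tends to zero in probability, uniformly in $z$.

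The two $t$-statistics are thus asymptotically independent standard Gaussians, and $\mathsf B(\mathsf A\psi_0-\alpha)^2\to0$. Markov's inequality gives $J=J'=1$ with probability tending to one under the null. Contiguity extends this to $\gamma=h/\sqrt n$. $\square$
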